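# A Short Proof of Local Reconstruction for Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit *local reconstruction of a low-rank matrix*. The input is a matrix $M$ over a field $\mathbb F$ that is $\epsilon$-close, in normalized Hamming distance, to a matrix of rank at most $d$. David, Goldenberg and Krauthgamer (RSA, 2017) showed that, after reading $\tilde O(\sqrt{d/\epsilon^3})$ entries of $M$, one can provide access to a matrix of rank at most $d$ that is $O(\sqrt{d\epsilon})$-close to $M$, at a cost of $2d$ further reads per entry.

We give a short, self-contained proof of their theorem. The algorithm reads one small random submatrix and then draws random submatrices of it, accepting one of rank $r\le d$ with probability $2^{-r}$. The analysis consists of one telescoping product and Markov's inequality. It also improves the preprocessing, which now reads at most $d/\epsilon$ entries and takes time $O(4^d d^2/\epsilon)$.

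**Key words:** Sublinear-time algorithms, local reconstruction, low-rank matrices, multiplicative weights.

## 1 Introduction

Suppose an adversary overwrites an $\epsilon$-fraction of the entries of a huge matrix $\tilde M$ of rank at most $d$, and we may probe only the resulting matrix $M$. We would like to answer queries as if we held a low-rank matrix close to $M$, spending on each answer an amount of work that does not grow with the size of $M$. This is an instance of local reconstruction in the sense of Saks and Seshadhri [SS10]. David, Goldenberg and Krauthgamer [DGK17] proved that it is possible over every field, and our purpose is to give a simpler proof of their result.

### 1.1 Matrix Reconstruction

Write $\Delta(A,B)$ for the fraction of positions in which two matrices of the same shape differ, and call them *$\epsilon$-close* if $\Delta(A,B)\le\epsilon$. We work in the model of [DGK17]. An index or a field element occupies one word, and field operations and uniform random choices have unit cost.

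**Definition 1.1** (Local Reconstruction [DGK17]). A *local $\epsilon'$-reconstructor* is given an integer $d\ge1$, a number $\epsilon>0$, and access to the entries of $M\in\mathbb F^{n\times m}$. It has two phases.

1. The randomized *preprocessing phase* reads at most $q_{\rm prep}$ entries, takes time $t_{\rm prep}$, and stores $s$ words.
2. The deterministic *query phase* receives $(i,j)$ and returns a value $M'_{i,j}$. It uses the stored words without changing them, reads at most $q_{\rm query}$ entries, and takes time $t_{\rm query}$.

The matrix $M'$ defined by these answers must always have rank at most $d$. Whenever $M$ is $\epsilon$-close to a matrix of rank at most $d$, it must also satisfy $\Pr[\Delta(M,M')\le\epsilon']\ge 2/3$.

We assume throughout that $d\epsilon\le1$, since otherwise $M'=0$ is already $\sqrt{d\epsilon}$-close to $M$.

**Theorem 1.2** (Main Theorem). *Over any field $\mathbb F$, Algorithms 1 and 2 below form a local $65\sqrt{d\epsilon}$-reconstructor with*
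$$q_{\rm prep}\le d/\epsilon,\quad t_{\rm prep}=O(4^d d^2/\epsilon),\quad s=O(d^2),\quad q_{\rm query}=2d,\quad t_{\rm query}=O(d^2).$$

This theorem, proved in Section 3, implies [DGK17, Theorem 1.2] in full. That result has $\epsilon'=O(\sqrt{d\epsilon})$, the same $s$, $q_{\rm query}$ and $t_{\rm query}$, and
$$q_{\rm prep}=\tilde O\Big(\sqrt{d/\epsilon^3}\Big),\qquad t_{\rm prep}=\tilde O\bigg(\frac1\epsilon\Big(\frac{(8e)^2\ln^2 d}{d\epsilon}\Big)^{d}\bigg),$$
where $\tilde O$ hides polylogarithmic factors, and $\ln d$ must be read as a positive constant when $d=1$. To compare the query bounds, note that $d/\epsilon=\sqrt{d\epsilon}\cdot\sqrt{d/\epsilon^3}\le\sqrt{d/\epsilon^3}$. To compare the running times, note that $4^dd^2\le16^d$, whereas $(8e)^2\ln^2 d>16$ for $d\ge2$.

**Related Work.** The only earlier proof of this result that we know of is the one in [DGK17]. Low-rank approximation in Hamming distance has also been studied without the locality requirement. For example, Bringmann, Kolev and Woodruff [BKW17] obtain multiplicative guarantees over the reals by selecting columns, with running times that grow with $n$ and $m$.

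Our analysis borrows standard ideas from online learning.

- Comparing upper and lower bounds on a total weight is the method of Littlestone and Warmuth [LW94].
- Weighted copies of a learner are used to tolerate noise in [CFHW96], and experts indexed by subsets of the rounds appear in [BPS09].
- Stopping at a random time is a classical online-to-batch conversion; see e.g. [HW95].

Trying random subsamples in the hope of avoiding every outlier is familiar from RANSAC [FB81]. What we add is the choice of weight, and the observation that its average serves both as the potential and as the acceptance probability of the algorithm. No result from these papers is needed in the proof.

### 1.2 Technical Contribution

As in [DGK17], the output is a *skeleton* (cf. [GTZ97]), that is, a matrix
$$M_{[n],C}\,(M_{R,C})^{-1}M_{R,[m]}\tag{1}$$
determined by at most $d$ rows $R$ and equally many columns $C$. Our query phase is the same as theirs. The whole difficulty lies in choosing $R$ and $C$.

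The proof in [DGK17] first shows that a random submatrix contains a good choice. It classifies rows and columns by their noise level, builds a "super-core" of $\tilde M$ in $d$ stages (their Claim 3.4), and transfers the guarantee from $\tilde M$ to $M$ (their Lemma 3.3). It then finds a good choice by testing every candidate on a second sample, which is justified by Hoeffding's inequality and a union bound (their Lemmas 3.6 and 3.7).

We replace all of these steps by one potential argument. Consider first a matrix of rank at most $d$ with no noise. Grow a submatrix in $k$ steps, each time adding the row and the column of a random position. Whenever the skeleton of the current submatrix is wrong at the new position, the rank goes up. This happens at most $d$ times, so the skeleton at a random step has expected error at most $d/k$.

With noise, a $k\times k$ submatrix contains about $k^2\epsilon$ corrupted entries. We therefore consider all subsets of the sampled positions. A subset gets weight $2^{-r}$ if its submatrix has rank $r\le d$, and weight $0$ otherwise. Wrong predictions raise ranks and so shrink the average weight. On the other hand, subsets that avoid the corrupted entries keep the average weight above roughly $2^{-d-k^2\epsilon}$. A subset drawn in proportion to its weight, at a random step, thus has expected error $O(d/k+k\epsilon)$. This is $O(\sqrt{d\epsilon})$ for $k\approx\sqrt{d/\epsilon}$, so the drawn subset needs no testing.

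### 1.3 Relation to Property Testing

Raising the rank of a submatrix by one random row and column at a time is the basis of the rank testers of Krauthgamer and Sasson [KS03] and of Li, Wang and Woodruff [LWW14]; see also [BLWZ19]. Parnas [Par26] recently used this procedure, together with the skeleton (1), to test binary rank. These testers may reject as soon as they see rank $d+1$, whereas a reconstructor has to carry on. Our proof can be viewed as a noise-tolerant version of their argument.

## 2 Preliminaries

Let $[t]=\{1,\dots,t\}$, with $[0]=\emptyset$. The submatrix of $M$ with row set $R$ and column set $C$ is denoted by $M_{R,C}$. The empty matrix has rank $0$ and counts as invertible, and for $R=C=\emptyset$ the skeleton (1) is the zero matrix. In all cases, the skeleton has rank at most $|R|$.

## 3 Local Reconstruction of Low-Rank Matrices

This section proves Theorem 1.2. We start from a standard fact about Schur complements, which in essence is also used in [DGK17, Par26]. Its short proof is in Appendix A.

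**Fact 3.1.** *If $M_{R,C}$ is invertible and $M_{i,j}\ne M_{i,C}(M_{R,C})^{-1}M_{R,j}$, then $M_{R\cup\{i\},C\cup\{j\}}$ has rank $|R|+1$.*

A *sample* is a sequence $(i_1,j_1),\dots,(i_k,j_k)$ of independent, uniformly random positions in $[n]\times[m]$.

**Definition 3.2.** Given a sample and a set $T\subseteq[k]$, let $A_T$ be the submatrix of $M$ with rows $\{i_a:a\in T\}$ and columns $\{j_a:a\in T\}$. Let $R_T$ and $C_T$ be the pivot rows and columns found by a fixed deterministic Gaussian elimination on $A_T$. Thus $M_{R_T,C_T}$ is an invertible submatrix of $A_T$ of order $\operatorname{rank}A_T$, and we write $M^{(T)}$ for its skeleton (1). The *weight* of $T$ is
$$w(T)=\begin{cases}2^{-\operatorname{rank}A_T}&\text{if }\operatorname{rank}A_T\le d,\\ 0&\text{otherwise.}\end{cases}$$
For $0\le t\le k$, let $W_t=2^{-t}\sum_{T\subseteq[t]}w(T)$ be the average weight, and let $\mu_t$ be the distribution on subsets of $[t]$ that is proportional to $w$.

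Since $w(\emptyset)=1$, each $\mu_t$ is well defined and $W_0=1$.

**Lemma 3.3** (Main Lemma). *Let $M$ be $\epsilon$-close to a matrix $\tilde M$ of rank at most $d$, and let $k\ge1$. Draw a sample of length $k$, an independent uniform $t\in\{0,\dots,k-1\}$, and then $T\sim\mu_t$. Then*
$$\mathbb E\big[\Delta(M,M^{(T)})\big]\le3\Big(\frac dk+k\epsilon\Big).$$

*Proof.* Call a pair $(a,b)$ *corrupted* if $M_{i_a,j_b}\ne\tilde M_{i_a,j_b}$, and let $Z_t$ be the number of corrupted pairs in $[t]\times[t]$. The noise enters only through the following claim, which is proved right after the lemma.

**Claim 3.4.** *For each fixed $0\le t\le k$, we have $\mathbb E[Z_t]\le t^2\epsilon$, and every sample satisfies $W_t\ge2^{-d-Z_t}$.*

Fix the sample and a value $t<k$. Say that $T\subseteq[t]$ *errs* if $M^{(T)}$ differs from $M$ at the next position $(i_{t+1},j_{t+1})$, and let $p_t=\Pr_{T\sim\mu_t}[T\text{ errs}]$.

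Adding $t+1$ to $T$ cannot lower the rank of $A_T$, so $w(T\cup\{t+1\})\le w(T)$. If $T$ errs, then the rank strictly increases by Fact 3.1, so $w(T\cup\{t+1\})\le w(T)/2$. Therefore
$$W_{t+1}=2^{-t}\sum_{T\subseteq[t]}\frac{w(T)+w(T\cup\{t+1\})}2\le W_t\Big(1-\frac{p_t}4\Big)\le W_t\,e^{-p_t/4}.$$
Multiplying these inequalities and applying Claim 3.4 gives
$$\sum_{t=0}^{k-1}p_t\le4\ln\frac1{W_k}\le4\ln2\cdot(d+Z_k)\le3(d+Z_k).\tag{2}$$

Now let the sample be random. The distribution $\mu_t$ and the skeletons $M^{(T)}$ for $T\subseteq[t]$ depend only on the first $t$ positions, and $(i_{t+1},j_{t+1})$ is uniform and independent of these. Hence
$$\mathbb E[p_t]=\mathbb E\Big[\mathop{\mathbb E}_{T\sim\mu_t}\Delta(M,M^{(T)})\Big].$$
To finish, take expectations in (2), use $\mathbb E[Z_k]\le k^2\epsilon$, and divide by $k$. □

*Proof of Claim 3.4.* Each position $(i_a,j_b)$ is uniform in $[n]\times[m]$, whether or not $a=b$. So each pair is corrupted with probability at most $\epsilon$, which gives the first bound.

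For the second, at most $Z_t$ indices $a$ occur as the first coordinate of a corrupted pair in $[t]\times[t]$. A uniformly random $T\subseteq[t]$ misses all of them with probability at least $2^{-Z_t}$. When it does, $A_T$ is also a submatrix of $\tilde M$, so $w(T)\ge2^{-d}$. □

### 3.1 Proof of the main theorem

The preprocessing phase draws from $\mu_t$ by rejection sampling.

---

**Algorithm 1** Preprocessing Algorithm

**Input:** access to $M$, and the parameters $d,\epsilon$.

**Output:** sets $R,C$ of equal size at most $d$, and $B=(M_{R,C})^{-1}$.

1. Set $k=\big\lceil\frac13\sqrt{d/\epsilon}\,\big\rceil$. Draw a sample of length $k$ and a uniform $t\in\{0,\dots,k-1\}$, and read $A_{[t]}$.
2. Repeat at most $4^{d+1}$ times: pick $T\subseteq[t]$ uniformly, and with probability $w(T)$ **return** $R_T$, $C_T$ and $(M_{R_T,C_T})^{-1}$.
3. If no trial has returned, **return** $R=C=\emptyset$ and the empty matrix.

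---

**Algorithm 2** Query Phase Algorithm

**Input:** a position $(i,j)$, access to $M$, and the stored $R,C,B$.

1. **Return** $M'_{i,j}=M_{i,C}\,B\,M_{R,j}$.

---

**Correctness.** A set of weight $0$ is never accepted, so $\operatorname{rank}M'\le|R|\le d$ on every input.

Suppose that $M$ is $\epsilon$-close to a matrix of rank at most $d$, and imagine running Step 2 with no limit on the number of trials. Given the sample and $t$, each trial accepts with probability $W_t>0$, and the accepted set has distribution $\mu_t$. By Lemma 3.3 and $\epsilon\le\sqrt{d\epsilon}$, the expected distance of its skeleton from $M$ is at most
$$3\Big(3\sqrt{d\epsilon}+\tfrac13\sqrt{d\epsilon}+\epsilon\Big)\le13\sqrt{d\epsilon}.$$
By Markov's inequality, this distance exceeds $65\sqrt{d\epsilon}$ with probability at most $1/5$.

The actual algorithm has the same output unless the first $4^{d+1}$ trials all reject. Since $t<\frac13\sqrt{d/\epsilon}$, Claim 3.4 gives $\mathbb E[Z_t]\le d/9$, so $\Pr[Z_t>d]\le1/9$. When $Z_t\le d$, the claim gives $W_t\ge4^{-d}$, and all these trials reject with probability at most $(1-4^{-d})^{4^{d+1}}\le e^{-4}$. Altogether,
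$$\Pr\big[\Delta(M,M')>65\sqrt{d\epsilon}\big]\le\frac15+\frac19+e^{-4}<\frac13.$$

**Complexity.** Algorithm 1 reads at most $t^2\le d/\epsilon$ entries. A trial runs Gaussian elimination on a matrix with at most $t$ rows and $t$ columns, and can stop after $d+1$ pivots, so it takes time $O(d\cdot d/\epsilon)$. The single matrix inversion takes time $O(d^3)$, which is $O(d^2/\epsilon)$. Thus $t_{\rm prep}=O(4^dd^2/\epsilon)$ in the worst case. The output occupies $O(d^2)$ words. Algorithm 2 reads $|R|+|C|\le2d$ entries and takes time $O(d^2)$. This proves Theorem 1.2. □

## A Proof of Fact 3.1

Consider the square matrix
$$\begin{bmatrix}M_{R,C}&M_{R,j}\\ M_{i,C}&M_{i,j}\end{bmatrix}.$$
Subtract $M_{i,C}(M_{R,C})^{-1}$ times the upper block row from the last row. The last row becomes $(0,\dots,0,z)$, where $z=M_{i,j}-M_{i,C}(M_{R,C})^{-1}M_{R,j}\ne0$. The determinant is therefore $z\cdot\det M_{R,C}\ne0$. In particular $i\notin R$ and $j\notin C$, and $M_{R\cup\{i\},C\cup\{j\}}$ has rank $|R|+1$. □
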